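# Purity does not determine the sample complexity of comparing mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *mixed state decisional inner product estimation* (mixed DIPE), two laboratories joined by a classical channel must decide whether they hold the same random mixed state or two independent ones. The known bounds for this task are functions of the purity, and they leave a polynomial gap. We ask whether purity is the right parameter, and show that it is not. For a mixture of Haar random states in $\mathbb C^d$ with weights $w_1\ge\dots\ge w_r$, put $\Delta_j=\sum_{s\le j}w_s^2$ and $\Delta=\Delta_r$. We prove two results.

- **Arbitrary weights.** With one-way communication, the sample complexity is
$$\Theta\Big(\min\Big\{\ \Delta^{-1}+\sqrt{d/\Delta}+(d/\Delta^2)^{2/5},\ \ \min_j\big(w_j^{-2}+\sqrt{d/\Delta_j}\big)\Big\}\Big).$$
Two ensembles of the same expected purity can therefore cost $\Theta(d)$ and $\Theta(d^{6/5})$ copies.
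- **Equal weights and interaction.** For $r$ equal weights, the sample complexity is $\Theta(r+\sqrt{dr}+d^{2/5}r^{4/5})$ with any constant number of rounds of two-way communication.

## 1 Introduction

Cross-platform verification compares the states prepared by two devices that cannot exchange quantum information [1]. Anshu, Landau and Liu [2] showed that $\Theta(\sqrt d)$ copies are needed to tell a shared Haar random pure state from two independent ones. For pure states, collective measurements inside each laboratory bring no asymptotic gain.

Real devices prepare mixed states, and Gong, Haferkamp, Ye and Zhang [3] introduced the corresponding problem. For a uniform mixture of $r\le d$ random vectors, whose purity is of order $1/r$, they gave the lower bound $\Omega(\sqrt{dr})$. Estimating the inner product gives the upper bound $O(r\sqrt d+r^2)$. They left the correct dependence on the purity open.

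A more basic question comes first: is the complexity a function of the purity at all? A heavily depolarized pure state and a uniform mixture can have the same purity, and it is not clear that they are equally hard to compare. To cover both, we allow arbitrary weights.

**Problem 1 (Weighted mixed DIPE).** Fix known weights $w_1\ge\dots\ge w_r>0$ with sum $1$. Alice has $N$ copies of $\rho=\sum_sw_s|\psi_s\rangle\langle\psi_s|$, where the $\psi_s\in\mathbb C^d$ are independent and Haar random. Bob has $N$ copies of $\sigma$. They must decide, with probability at least $2/3$ in each case, whether

- $\sigma=\rho$, or
- $\sigma$ is an independent sample from the same ensemble.

Throughout, $d$ exceeds an absolute constant. With $\Delta_j$ and $\Delta$ as above, the expected purity is $1/d+(1-1/d)\Delta$. Define
$$N_{\rm bulk}=\frac1\Delta+\sqrt{\frac d\Delta}+\Big(\frac d{\Delta^2}\Big)^{2/5},\qquad N_{\rm spike}=\min_{j}\Big(\frac1{w_j^2}+\sqrt{\frac d{\Delta_j}}\Big).$$

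**Theorem 1.** *For every choice of weights, the sample complexity of Problem 1 with arbitrary local measurements and one-way classical communication is $\Theta(\min\{N_{\rm bulk},N_{\rm spike}\})$. The implied constants are absolute.*

The hardest and the easiest ensembles of a given purity have the following complexities.

| | $\Delta\ge d^{-1/3}$ | $d^{-1}\le\Delta\le d^{-1/3}$ | $d^{-2}\le\Delta\le d^{-1}$ | $\Delta\le d^{-2}$ |
|---|---|---|---|---|
| Equal weights | $\sqrt{d/\Delta}$ | $(d/\Delta^2)^{2/5}$ | $(d/\Delta^2)^{2/5}$ | $1/\Delta$ |
| $w_1^2\ge\Delta/2$ | $\sqrt{d/\Delta}$ | $\sqrt{d/\Delta}$ | $1/\Delta$ | $1/\Delta$ |

Thus purity determines the complexity exactly outside the window $d^{-2}\ll\Delta\ll d^{-1/3}$. The reason is a threshold at weight $1/\sqrt N$. A heavier vector creates a long row in the Young diagram of the sample, and Alice can isolate its copies without learning the vector. A lighter vector is hidden by the rest of the mixture.

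For the equal weights studied in [3], we also treat interactive protocols.

**Theorem 2.** *For $w_1=\dots=w_r=1/r$, every $R$-round LOCC protocol for Problem 1 needs $\Omega(r+\sqrt{dr}+(dr^2/R)^{2/5})$ copies. A one-way protocol uses $O(r+\sqrt{dr}+(dr^2)^{2/5})$ copies.*

The lower bound of [3] is therefore tight for $r\le d^{1/3}$, with no restriction on the number of rounds. For larger $r$ and constantly many rounds, a new term takes over.

### 1.1 Related works

**Distributed estimation.** Limited quantum communication is studied in [3, 4]. The gap in the accuracy dependence left by [3] was closed in [5]. These results concern pure states or worst-case additive estimation, and do not determine the complexity of Problem 1. The first part of Lemma 2 is the pure state bound of [2]. See [6] for related uses of partial transposition.

**Collective measurements.** Our first protocol uses the unbiased estimator of Pelecanos, Spilecki and Wright [7]. Wadhwa and Chen [8] apply such estimators to certification with $t$-copy measurements. Their high-precision, nonadaptive lower bound $d^{3/2}/(t^{1/4}\epsilon^2)$ contains the same fourth root that produces our exponent $2/5$. Our second protocol keeps the top rows of a Young diagram, an idea related to truncated Keyl estimation [9] and purity amplification [10]. Its threshold is analogous to the one for spiked random matrices [11].

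**Lower bound techniques.** The compression to a small subspace in Lemma 5 is related to random dimension reduction [12]. Lemma 6 adapts the argmax rounding idea of Jeronimo, Wu and Xu [13] to an arbitrary irreducible representation.

### 1.2 Outlook

**Unrestricted interaction.** We do not know whether the dependence on $R$ in Theorem 2 can be removed, or whether Theorem 1 holds for all LOCC protocols. Lemma 3 gives optimality against all LOCC protocols for the second row of the table, and for all weights outside the window.

**Fixed spectra.** Reference [3] also considers a Haar rotation of a fixed state. Our lower bounds use the independence of the vectors and do not cover that variant.

### 1.3 Roadmap

Section 2 collects the tools. Section 3 reduces the problem to a single shared vector. Section 4 proves the lower bounds, and Section 5 gives the two protocols.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $X^\circ$ for the traceless part of $X$. We abbreviate $|\psi\rangle\langle\psi|$ to $\psi$ and put $(d)_k=d(d+1)\cdots(d+k-1)$.

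### 2.1 Measurements with classical communication

In one round, one party applies an instrument to all of its copies and announces the outcome. A one-way protocol is a round of Alice followed by a round of Bob. We write outcome sets as discrete.

For a Hermitian $X$, let $\mathrm{bias}(X)$ be the supremum of $|\operatorname{tr}MX|$ over the accepting operators $M$ of LOCC protocols. Define $\mathrm{bias}_R$ and $\mathrm{bias}_\to$ likewise for $R$-round and one-way protocols. None of these increases under local channels with shared randomness.

The partial transpose of such an $M$ satisfies $0\le M^\Gamma\le I$. Hence $0\le\operatorname{tr}MX\le\operatorname{tr}X$ whenever $X^\Gamma\ge0$.

### 2.2 Haar random states and Young diagrams

Permutations act on tensor factors, which we call registers. The projector onto the symmetric subspace of $k$ registers is $\mathcal S_k$. Let $\psi_S$ be the product of $\psi$ over the registers in $S$. For Haar random $\psi$ and $i\notin S$,
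$$\mathbb E\psi^{\otimes p}=\frac1{(d)_p}\sum_{\pi\in S_p}\pi,\qquad (d+|S|)\,\mathbb E\psi_{S\cup\{i\}}=\Big(I+\sum_{j\in S}(i\,j)\Big)\mathbb E\psi_S.\tag{1}$$
Let $\mathrm{Sym}$ be the channel that permutes the registers at random. If $h$ is a linear combination of permutations, then $\mathrm{Sym}(Xh)=\mathrm{Sym}(hX)$.

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes p}=\bigoplus_\lambda V_\lambda\otimes\mathrm{Sp}_\lambda$, where $\lambda$ ranges over Young diagrams with $p$ boxes. We use the following standard facts [9, 14].

- **(F1)** The diagram of a subset of the registers is contained in $\lambda$. The number of rows is subadditive under joining two sets of registers. In any basis, the occupation numbers that occur in $V_\lambda$ are majorized by $\lambda$.
- **(F2)** Under the unitary group of a subspace of $\mathbb C^d$, the space $V_\lambda$ splits into components with diagrams $\nu\subseteq\lambda$. In such a component, exactly $|\nu|$ registers lie in the subspace.
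- **(F3)** Suppose $\lambda$ fits in an $L\times L$ square and $0$ is an extra register. Then $\|\sum_{i\le p}(0\,i)\|\le L$ on the $\lambda$ component. Its eigenvalues are the contents of the addable boxes.
- **(F4)** Let $\alpha\ge0$ be supported on the $\lambda$ component. Averaging $\operatorname{tr}(\alpha(ZZ^\dagger)^{\otimes p})$ over the phases of the entries of a matrix $Z$ gives a nonnegative combination of monomials $\prod|Z_{is}|^{2m_{is}}$. All row and column sums of $(m_{is})$ are at most $\lambda_1$.

For (F4), the function equals $\|\alpha^{1/2}Z^{\otimes p}\|_2^2$, and the degree bound follows from (F1).

### 2.3 Poisson samples

For a matrix $\Lambda\ge0$, define the state
$$\mathcal P(\Lambda)=e^{-\operatorname{tr}\Lambda}\bigoplus_{p\ge0}\frac{\Lambda^{\otimes p}}{p!}.$$
So $\mathcal P(N\rho)$ consists of $\mathrm{Poi}(N)$ copies of $\rho$. Passing between fixed and Poisson sample sizes changes the complexity by a constant factor.

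Write $\alpha\star\beta=\mathrm{Sym}(\alpha\otimes\beta)$ for the result of merging two samples and shuffling. Then $\mathcal P(\Lambda)\star\mathcal P(\Lambda')=\mathcal P(\Lambda+\Lambda')$. For bipartite operators, $\star$ is applied within each laboratory.

**Lemma 1.** *If $\operatorname{tr}\Lambda\le n$ and $\|\Lambda\|\le u$, then*
$$\operatorname{tr}(\mathcal S_k\Lambda^{\otimes k})\le(n+ku)^k/k!,$$
*and the diagram of $\mathcal P(\Lambda)$ has a row or column of length at least $k$ with probability at most $2(e^2(n+ku)/k^2)^k$.*

*If instead $\Lambda=\sum_su_s\psi_s$ with independent Haar vectors, $\sum_su_s\le n$ and $u_s\le u$, then both bounds hold on average with an extra factor $(1+k/d)^k$.*

*Proof.* A permutation with $m$ cycles has $\operatorname{tr}(\pi\Lambda^{\otimes k})\le n^mu^{k-m}$. These numbers sum to $\prod_{a<k}(n+au)$, which gives the first bound.

By the RSK correspondence [9], the first row and first column are distributed as the longest weakly increasing and strictly decreasing subsequences of a random word. Its letters are drawn according to the spectrum of $\Lambda$. The expected number of subsequences of length $k$ of either kind is at most $\operatorname{tr}(\mathcal S_k\Lambda^{\otimes k})/k!$.

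In the random case, $\mathbb E\operatorname{tr}(\mathcal S_k\Lambda^{\otimes k})=\frac{(d)_k}{k!}\mathbb E\Lambda_{11}^k$. Since $\mathbb E|\psi(1)|^{2a}\le a!/d^a$, this is at most $(d)_kd^{-k}\operatorname{tr}(\mathcal S_k\operatorname{diag}(u_s)^{\otimes k})$. ∎

## 3 From many shared vectors to one

Give each party a Poisson sample of mean $N$, and put $u_s=Nw_s$. Let $\Omega_j$ be the average joint state when the first $j$ vectors are shared and the others are independent. The task is to distinguish $\Omega_r$ from $\Omega_0$. Define
$$\xi_u=\mathbb E\,\mathcal P(u\psi),\qquad \Xi_u=\mathbb E\,(\mathcal P(u\psi)-\xi_u)^{\otimes2},\qquad \omega_{>j}=\mathbb E\,\mathcal P\Big(\sum_{s>j}u_s\psi_s\Big).$$
The parties can generate the first $j-1$ vectors from shared randomness. For each of the three kinds of bias, we therefore have
$$\mathrm{bias}(\Omega_r-\Omega_0)\le\sum_{j=1}^r\mathrm{bias}\big(\Xi_{u_j}\star\omega_{>j}^{\otimes2}\big).\tag{2}$$
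Note that $\|\Xi_u\|_1\le4u^2$.

For a matrix $Y$, let $\widehat Y=\sum_iY_i$, summed over one party's registers. Let $T=\sum_Y\widehat Y\otimes\widehat Y$, where $Y$ ranges over an orthonormal basis of traceless Hermitian matrices. On $a$ registers of Alice and $b$ registers of Bob, $T$ is the sum of the $ab$ swaps between the parties, minus $ab/d$.

**Lemma 2.** *We have*
$$\mathrm{bias}(\Xi_u)\le\frac{u^2}d,\qquad \mathrm{bias}\big(\Xi_u-T\xi_u^{\otimes2}\big)\le\frac{2(u^2+u)^2}{d^2}.$$

*Proof.* Condition on the sample sizes $a,b$ and put $x=ab/d$. In the expansion (1) of $\mathbb E\psi^{\otimes(a+b)}$, group the permutations by the number $k$ of Alice's registers that they send to Bob. The $k$th group is a positive multiple of a product of $k$ disjoint swaps, sandwiched by $\mathcal S_a\otimes\mathcal S_b$. Its partial transpose is positive.

Consequently
$$\mathbb E\psi^{\otimes(a+b)}=q\,\tau_0+qx\,\tau_1+(1-q-qx)\,\tau_2,$$
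where each $\tau_i^\Gamma$ is a state and the coefficients are nonnegative. Here $\tau_0=\mathbb E\psi^{\otimes a}\otimes\mathbb E\psi^{\otimes b}$, $x(\tau_1-\tau_0)=T\tau_0$, and $q=(d)_a(d)_b/(d)_{a+b}\ge1-x$.

The difference from $\tau_0$ thus has bias at most $x$. After subtracting $T\tau_0$, the bias is at most $(1-q)x+(1-q-qx)\le2x^2$. Average over $a$ and $b$. ∎

## 4 Lower bounds for mixed DIPE

We use the parameters
$$\kappa=N^2\Delta/d,\qquad\eta=\sqrt N\,\Delta,\qquad\text{so that}\quad\kappa\eta=N^{5/2}\Delta^2/d.$$

### 4.1 Lower bounds for all LOCC protocols

**Lemma 3.** *There is an absolute $\epsilon_0>0$ such that $\mathrm{bias}(\Omega_r-\Omega_0)\le1/10$ whenever $\kappa\le\epsilon_0$ or $N\Delta\le\epsilon_0$.*

*Proof.* By (2) and Lemma 2, the bias is at most $\kappa$.

For the second case, let $M\in\{N,2N\}$ with $M\Delta\le1/4$. We have
$$\operatorname{tr}\big[\mathcal P(MI/d)^{-1}\mathcal P(M\rho)\mathcal P(M\rho')\big]=\exp\Big(\sum_sw_s\,d\operatorname{tr}(\psi_sY)\Big),\qquad Y=M\rho'^\circ.$$
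Call $\rho'$ typical if $\|\rho'^\circ\|_2^2\le1/M$. By Markov's inequality, this has probability at least $1-M\Delta$. It implies $w_1\|Y\|\le1/2$.

For a standard complex Gaussian vector $g$ with direction $\psi$, we have $d\psi=\mathbb E[gg^\dagger\mid\psi]$. For typical $\rho'$, Jensen's inequality bounds the average over $\rho$ by
$$\prod_s\det(I-w_sY)^{-1}\le e^{\Delta\|Y\|_2^2}\le e^{M\Delta}.$$
So the mixture conditioned on typical states has $\chi^2$ divergence $O(M\Delta)$ from $\mathcal P(MI/d)$. It follows that $\|\mathbb E\mathcal P(M\rho)-\mathcal P(MI/d)\|_1=O(\sqrt{M\Delta})$.

The state $\Omega_r$ is obtained by randomly splitting one sample of mean $2N$. Hence both $\Omega_r$ and $\Omega_0$ are $O(\sqrt{N\Delta})$-close to $\mathcal P(NI/d)^{\otimes2}$. ∎

In the rest of this section we may assume $\kappa>\epsilon_0$ and $N\Delta>\epsilon_0$. Then
$$\eta\le\frac{\kappa\eta}{\epsilon_0},\qquad\frac{\sqrt N}d\le\frac{\kappa\eta}{\epsilon_0^2},\qquad\frac1{\sqrt N}\le\frac{\kappa\eta}{\epsilon_0^2}.\tag{3}$$

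### 4.2 Lower bound for one-way communication

We first show that white noise hides a light shared vector. We then show that the unshared vectors supply such noise. Call $(n,u)$ *admissible* if
$$n\ge1/c_0,\qquad\sqrt n\le c_0d,\qquad u\le c_0\sqrt n,$$
where $c_0$ is a sufficiently small absolute constant. In the next two proofs, $L=\lceil100\sqrt n\rceil$, and a diagram is *good* if it fits in an $L\times L$ square.

**Lemma 4 (One vector in white noise).** *For admissible $(n,u)$,*
$$\mathrm{bias}_\to\big(\Xi_u\star\mathcal P(nI/d)^{\otimes2}\big)\le Cu^2\big(n^{-3/4}d^{-1/2}+e^{-\sqrt n}\big).$$

*Proof.* Put $\omega_\psi=\mathcal P(nI/d+u\psi)$ and $\bar\omega=\mathbb E\omega_\psi$. The operator in the statement is $\mathbb E(\omega_\psi-\bar\omega)^{\otimes2}$.

Let $\Pi$ project onto good diagrams. We have $\|\omega_\psi-\bar\omega\|_1\le2u$ and $\|(I-\Pi)(\omega_\psi-\bar\omega)\|_1\le Cue^{-L}$. For $u\ge1$, the latter follows from Lemma 1. For $u<1$, the term with no copy of $\psi$ cancels, and the rest of $\omega_\psi$ is at most $eu$ times the state with $u=1$. So we may apply $\Pi$ on both sides, at a cost of $Cu^2e^{-L}$.

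Put $w=u/n$ and $t=wd$, so that $tL\le d/2$. On $p$ registers, $\omega_\psi$ is a fixed multiple of $G_p=(I+t\psi)^{\otimes p}$.

*Step 1: an operator inequality.* Let $H_k=\mathbb E[\psi^{\otimes k}\otimes G_q]$, acting on $k+q$ registers. We claim that, on the subspace where the last $q$ registers have a good diagram,
$$H_k\le k!\,(2/d)^k\,\mathcal S_k\otimes\mathbb EG_q.\tag{4}$$
Let $j$ range over the last $q$ registers. Put $K_a=\sum_j(a\,j)$, and let $G^{(j)}$ be $G_q$ with its $j$th factor replaced by $I$. Then
$$\sum_j(1\,j)\psi_jG^{(j)}=\sum_j\psi_1G^{(j)}(1\,j)=\psi_1G_qK_1-t\sum_j\psi_1\psi_jG^{(j)},$$
where the subscripts of $\psi$ denote registers. The last sum is positive semidefinite.

Expand $G_q=\sum_St^{|S|}\psi_S$ in $H_k$, and apply (1) with $i=1$ to each term. With the identity above, this gives
$$dH_k-tH_kK_1+E=k\,\mathcal S_k(I\otimes H_{k-1}),$$
where $E\ge0$ and $E=E\mathcal S_k$. Multiplying on the right by $\mathcal S_k$ replaces $K_1$ by $\bar K=k^{-1}\sum_{a\le k}K_a$.

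The operator $k\bar K$ is the sum of all transpositions minus those inside the two blocks, so it commutes with $H_k$. By (F3), $\|\bar K\|\le L$. Hence $\frac d2H_k\le k\,\mathcal S_k(I\otimes H_{k-1})\mathcal S_k$, and (4) follows by induction.

*Step 2: harmonic expansion.* The functions of $\psi$ decompose into inequivalent irreducible representations $\mathcal H_k$, $k\ge0$. With $D_k=\binom{d+k-1}k$, their dimensions are $D_k^2-D_{k-1}^2$. The real functions in $\mathcal H_k$ are
$$y(\psi)=\frac{\sqrt{(d)_{2k}}}{k!}\operatorname{tr}(Y\psi^{\otimes k}),$$
where $Y$ is Hermitian, supported on the symmetric subspace, and has zero partial trace. By (1), $\mathbb Ey^2=\|Y\|_2^2$ and
$$\mathbb E\big[\operatorname{tr}(Y\psi^{\otimes k})\,\psi_S\big]=\frac1{(d+|S|)_k}\sum_{\mathbf i}Y_{\mathbf i}\,\mathbb E\psi_S.$$
Here $\mathbf i$ ranges over ordered $k$-tuples of distinct elements of $S$. All other terms contain a partial trace of $Y$ and vanish.

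Summing over $S$ gives $\mathbb E[yG_p]=\frac{t^k}{k!}\sum_{\mathbf i}Y_{\mathbf i}\widetilde H_{\mathbf i}$, where
$$\widetilde H_{\mathbf i}=\sum_{S\cap\mathbf i=\emptyset}\frac{\sqrt{(d)_{2k}}}{(d+k+|S|)_k}\,t^{|S|}\,\mathbb E\psi_{\mathbf i\cup S}.$$
Each fraction is at most $1$, so $0\le\widetilde H_{\mathbf i}\le H_k$ with $q=p-k$. Also $I\otimes\mathbb EG_{p-k}\le\mathbb EG_p$, and $\mathbb EG_p$ is a positive scalar on each $\lambda$ component. Therefore (4) yields
$$\Pi\,\mathbb E[y\,\omega_\psi]=(2w)^k\,\bar\omega\,O_k(Y),\qquad O_k(Y)=\sum_{\mathbf i}Y_{\mathbf i}h_{\mathbf i},\qquad0\le h_{\mathbf i}\le\Pi\,\mathcal S_{\mathbf i}.\tag{5}$$

For each $p$, the $h_{\mathbf i}$ are permuted copies of one linear combination of permutations. By the cyclicity of $\mathrm{Sym}$, $O_k(Y)=\sum h_{\mathbf i}^{1/2}Y_{\mathbf i}h_{\mathbf i}^{1/2}$. Thus $O_k$ is a completely positive map on the operators of the symmetric subspace. For the same reason, so is $O_k^0-O_k$, where $O_k^0(Y)=\Pi\sum Y_{\mathbf i}$. Both maps vanish for $k>L$ by (F1), so assume $1\le k\le L$.

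To bound $O_k^0$, take extra registers $0_1,\dots,0_k$ and put $\mathcal K_k=\sum_{\mathbf i}\prod_a(0_a\,i_a)$. Separating the terms with a repeated index gives the Capelli recursion (compare [15])
$$\mathcal K_k=\mathcal K_{k-1}\sum_i(0_k\,i)-\sum_{a<k}(0_a\,0_k)\,\mathcal K_{k-1}.$$
By (F3) and induction,
$$\|\Pi\mathcal K_k\|\le(2L)^k.\tag{6}$$

*Step 3: Alice's measurement.* We may assume that her POVM elements $A_x$ have fixed sample size, are permutation invariant, and sum to $\Pi$. Put
$$P(x)=\operatorname{tr}(A_x\bar\omega),\qquad\alpha_x=\frac{\bar\omega A_x}{P(x)},\qquad f_x(\psi)=\frac{\operatorname{tr}(A_x\omega_\psi)}{P(x)}.$$
Then $\alpha_x$ is a state. Let $f_{x,k}$ be the component of $f_x$ in $\mathcal H_k$, and let $a_{x,k}=O_k^\dagger(\alpha_x)\ge0$. By (5), $\|f_{x,k}\|_2\le(2w)^k\|a_{x,k}\|_2$.

For a symmetric pure state $\phi$ on $k$ registers, (6) gives
$$\operatorname{tr}(\phi\,a_{x,k})\le\operatorname{tr}[(\phi\otimes\alpha_x)\mathcal K_k]\le(2L)^k.$$
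By Lemma 1,
$$\sum_xP(x)\operatorname{tr}a_{x,k}\le\operatorname{tr}\big(\mathcal S_k(nI/d+u\psi)^{\otimes k}\big)\le(3n)^k/k!.$$
Using $\|a\|_2^2\le\|a\|\operatorname{tr}a$, we obtain
$$\sum_xP(x)\|f_{x,k}\|_2^2\le(24w^2Ln)^k/k!.\tag{7}$$

*Step 4: Bob's measurement.* Given $x$, Bob's bias is at most $\|X_x\|_1$, where $X_x=\Pi\,\mathbb E[(f_x-1)\omega_\psi]$. Cauchy–Schwarz and Schur's lemma give
$$\|X_x\|_1^2\le\operatorname{tr}(\bar\omega^{-1}X_x^2)=\sum_{k=1}^L\gamma_k\|f_{x,k}\|_2^2,$$
where
$$\gamma_k\dim\mathcal H_k=(2w)^{2k}\sum_Y\operatorname{tr}\big(\bar\omega\,O_k(Y)^2\big)$$
and $Y$ ranges over an orthonormal basis for $\mathcal H_k$.

Enlarge this sum to a basis of all Hermitian operators on the symmetric subspace. It becomes $\operatorname{tr}[(I\otimes\bar\omega)J^2]$, where $J$ is the Choi matrix of $O_k$. If $J_0$ is the Choi matrix of $O_k^0$, then $0\le J\le J_0$, and both commute with $I\otimes\bar\omega$. So the sum is at most
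$$\operatorname{tr}[(I\otimes\bar\omega)J_0^2]=\operatorname{tr}[(\mathcal S_k\otimes\Pi\bar\omega)\mathcal K_k^2]\le D_k(2L)^{2k}.$$
Since $\dim\mathcal H_k\ge D_k^2/2$ and $D_k\ge d^k/k!$, we get $\gamma_k\le2\,k!\,(16w^2L^2/d)^k$.

The factorial cancels against the one in (7):
$$\Big(\sum_xP(x)\|X_x\|_1\Big)^2\le2\sum_{k\ge1}\Big(\frac{384\,w^4L^3n}d\Big)^k\le\frac{Cu^4}{n^{3/2}d}.$$
The ratio of this geometric series is at most $Cc_0^5\le1/2$. ∎

A low-rank mixture contains no multiple of the identity. The next lemma shows that an averaged sample of it nevertheless contains a constant fraction of white noise.

**Lemma 5 (Extracting white noise).** *Let $(n,u)$ be admissible, and let $\Lambda=\sum_su_s\psi_s$ with independent Haar vectors, $\sum_su_s=n$ and $u_s\le u$. There is a state $\omega'$ such that*
$$\big\|\mathbb E\mathcal P(\Lambda)-\omega'\star\mathcal P\big(\tfrac n{8d}I\big)\big\|_1\le Ce^{-\sqrt n}.$$

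*Proof.* Put $a=n/(8d)$ and $\omega=\mathbb E\mathcal P(\Lambda)$. Let $X$ be the upper left $2L\times2L$ block of $\Lambda$, and let $\mathcal G$ be the event $X\ge aI$.

*The event $\mathcal G$ stays likely after tilting.* Fix a good $\lambda$, and reweight the law of the vectors by the Schur polynomial $s_\lambda(X)$. By (F4), the variables $|\psi_s(1)|^2$ then follow a mixture of product laws. The factors are $\mathrm{Beta}(1+a_s,d-1+b_s)$, with $\sum_sa_s\le L$ and $b_s\le L$.

Each such variable $\beta$ stochastically dominates $\mathrm{Beta}(1,2d-1)$. The lower tail bound for sums of independent nonnegative variables gives $\Pr[X_{11}<n/(4d)]\le e^{-n/(16u)}$.

Comparing moments gives $\mathbb Ee^{\theta d\beta}\le(1-\theta)^{-1-a_s}$ for $0\le\theta<1$. Taking $\theta=u_s/(2u)$ yields $\Pr[X_{11}>4n/d]\le2^Le^{-n/u}$.

The reweighted law of $X$ is unitarily invariant, so the same bounds hold for $\langle v|X|v\rangle$ with any unit $v$. Take a union bound over a $1/100$-net of size at most $201^{4L}$. If all its values lie in $[n/(4d),4n/d]$, then $\|X\|\le4.1n/d$ and $X\ge aI$. Since $n/u\ge\sqrt n/c_0$, the reweighted probability of $\mathcal G$ is at least $1-e^{-\sqrt n}$.

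*Lifting to dimension $d$.* Let $Q_m$ project onto diagrams with at most $m$ rows. Restriction to $(\mathbb C^{2L})^{\otimes p}$ is an isomorphism from the span of permutations, cut down by $Q_{2L}$, onto the span of permutations in dimension $2L$. It preserves positivity in both directions and respects $\star$. Let $\omega_1$ and $\omega_2$ be the preimages of
$$e^{-n}\bigoplus_p\frac{\mathbb E[1_{\mathcal G}X^{\otimes p}]}{p!}\qquad\text{and}\qquad e^{ad-n}\bigoplus_p\frac{\mathbb E[1_{\mathcal G}(X-aI)^{\otimes p}]}{p!}.$$
Then $\omega_2\ge0$ and $Q_{2L}(\omega_2\star\mathcal P(aI))=\omega_1\le\omega$.

On the $\lambda$ component, the ratio of $\omega_1$ to $\omega$ is the reweighted probability of $\mathcal G$. With Lemma 1, this gives $\operatorname{tr}(Q_L\omega_1)\ge1-Ce^{-\sqrt n}$.

Set $\omega_3=(Q_L\omega_2)\star\mathcal P(aI)$. Then $Q_{2L}\omega_3\le\omega$, and (F1) gives $Q_L\omega_3=Q_L\omega_1$. By (F1) and Lemma 1, at most a fraction $2e^{-L}$ of the trace of $\omega_3$ lies outside $Q_{2L}$. Hence $\operatorname{tr}\omega_3\le1+Ce^{-L}$.

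Both $\omega_3$ and $\omega$ dominate $Q_L\omega_1$, so they are $Ce^{-\sqrt n}$-close. Take $\omega'$ to be the normalization of $Q_L\omega_2$. ∎

*Proof of the lower bound in Theorem 1.* Suppose $N\le\delta\min\{N_{\rm bulk},N_{\rm spike}\}$. We show that the right side of (2) tends to $0$ with $\delta$, uniformly in the other parameters.

Since $\kappa,N\Delta>\epsilon_0$, for small $\delta$ we have $N\le2\delta(d/\Delta^2)^{2/5}$. So $\kappa\eta\le(2\delta)^{5/2}$, and all quantities in (3) are small.

Put $\mu_j=\sum_{s>j}w_s$. Because $\Delta\ge w_j(1-\mu_j)$,
$$\mu_j<1/2\quad\Longrightarrow\quad w_j\le2\Delta\le\eta.\tag{8}$$
We split the indices into three classes.

*Heavy indices, with $w_j>\delta^{1/4}/\sqrt N$.* Let $j$ be the last of these. Then $w_j^{-2}<N/\sqrt\delta$, so $N\le\delta N_{\rm spike}$ forces $\sqrt{d/\Delta_j}\ge N/(2\delta)$. By Lemma 2, these indices contribute at most $N^2\Delta_j/d\le4\delta^2$.

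*Final indices, with $\mu_j<\eta$.* By (8), their total weight is at most $2\eta$. By Lemma 2, they contribute at most $(N^2/d)\cdot2\Delta\cdot2\eta=4\kappa\eta$.

*All other indices.* Put $n_j=N\mu_j$, so that $n_j\ge N\eta\ge\epsilon_0\sqrt N$. The ratio $u_j/\sqrt{n_j}$ is at most $2\delta^{1/4}$ if $\mu_j\ge1/2$, and at most $2\sqrt\eta$ otherwise. Thus $(n_j,u_j)$ and $(n_j/8,u_j)$ are admissible.

Apply Lemma 5 to $\omega_{>j}$. The replacement costs at most $\|\Xi_{u_j}\|_1\cdot Ce^{-\sqrt{n_j}}$, and each party can prepare $\omega'$ locally. Lemma 4 then bounds the total contribution by
$$\frac{CN^{5/4}}{\sqrt d}\sum_jw_j^2\mu_j^{-3/4}+CN^2e^{-cN^{1/4}}.$$
The terms of the sum with $\mu_j\ge1/2$ add up to at most $2\Delta$. For the others, (8) gives $\mu_{j-1}\le2\mu_j$, so they add up to at most $C\Delta\int_0^1\mu^{-3/4}\,d\mu$. The contribution is therefore $O(\sqrt{\kappa\eta})+CN^2e^{-cN^{1/4}}$, which tends to $0$ by (3). ∎

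### 4.3 Lower bound for interactive protocols

For equal weights, only the term $T$ in Lemma 2 matters. The difficulty is that, after several rounds, a party's conditional state can be far from maximally mixed. We control it by a classical model that reproduces its first moments and nearly reproduces its second moments.

For a state $\alpha$ on $V_\lambda$, define the matrix $A_\alpha$ by $\operatorname{tr}(A_\alpha Y)=\operatorname{tr}(\alpha\widehat Y)$.

**Lemma 6.** *For every state $\alpha$ on $V_\lambda$, there is a random Hermitian matrix $Z_\alpha$ with spectrum $\lambda$ such that $\mathbb EZ_\alpha=A_\alpha$ and, for all Hermitian $Y$,*
$$0\le\operatorname{tr}(\alpha\widehat Y^2)-\mathbb E(\operatorname{tr}Z_\alpha Y)^2\le2\operatorname{tr}(A_\alpha Y^2).$$

*Proof.* Consider the pairs $(Z,F)$, where $Z$ has spectrum $\lambda$ and $F$ is a real quadratic form satisfying
$$0\le F(Y)-(\operatorname{tr}ZY)^2\le2\operatorname{tr}(ZY^2).$$
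They form a compact set. It suffices to show that $(A_\alpha,\,Y\mapsto\operatorname{tr}\alpha\widehat Y^2)$ lies in its convex hull.

If it does not, a separating hyperplane gives an operator $H=\widehat{B}+\sum_ac_a\widehat{B_a}^2$ whose top eigenvalue exceeds $\operatorname{tr}(ZB)+\sum_ac_aF(B_a)$ for every such pair. Let $\phi$ be a top eigenvector. Among the rotations of a unit highest weight vector, choose $v$ to maximize $|\langle v|\phi\rangle|$. Scale $\phi$ so that $\langle v|\phi\rangle=1$.

Work in the basis in which $v$ has highest weight, and put
$$Z=\operatorname{diag}(\lambda),\qquad F(Y)=\operatorname{Re}\langle v|\widehat Y^2|\phi\rangle.$$
The function $|\langle v|e^{is\widehat Y}|\phi\rangle|^2$ is maximal at $s=0$. Its first two derivatives show that $\langle v|\widehat Y|\phi\rangle$ is real and that $F(Y)\ge\langle v|\widehat Y|\phi\rangle^2$.

Split $Y=Y_0+Y_++Y_-$ into its diagonal, upper and lower parts. Since $\langle v|\widehat{Y_-}=0$,
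$$\langle v|\widehat Y|\phi\rangle=\operatorname{tr}(ZY)+\langle v|\widehat{Y_+}|\phi\rangle.$$
The last term is real for every choice of $Y_+$, so it vanishes. Commuting the factors in $\widehat Y^2$ now gives
$$F(Y)-(\operatorname{tr}ZY)^2=\operatorname{tr}(Z[Y_+,Y_-])+\operatorname{Re}\langle v|\widehat{Y_+}^2|\phi\rangle.$$
The left side is always nonnegative, and replacing $Y_+$ by $iY_+$ reverses the sign of the last term. So the left side is at most
$$2\operatorname{tr}(Z[Y_+,Y_-])=2\sum_{i<j}(\lambda_i-\lambda_j)|Y_{ij}|^2\le2\operatorname{tr}(ZY^2).$$
Hence $(Z,F)$ is one of our pairs. Its value is $\operatorname{Re}\langle v|H|\phi\rangle$, the top eigenvalue of $H$. This is a contradiction. ∎

**Lemma 7.** *Let $\lambda$ and $\nu$ have $p$ and $q$ boxes, and let $L=\max\{\lambda_1,\nu_1\}$. For the maximally mixed state $\tau$ on $V_\lambda\otimes V_\nu$,*
$$\mathrm{bias}_R(T\tau)^2\le2\,(R+1+L/d)\,Lpq/d.$$

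*Proof.* Run the protocol on $\tau$. Each node of the protocol tree has a product POVM element. Normalize its factors to states $\alpha$ and $\beta$. In a round of Alice, $\beta$ is unchanged and $\alpha$ is the average of its successors. The same holds for Bob with the roles exchanged.

Hence $\operatorname{tr}(A_\alpha A_\beta)$ has mean $pq/d$ at every depth. The bias is at most its mean absolute deviation at the leaves.

At each node, take independent matrices $Z_\alpha,Z_\beta$ from Lemma 6, keeping the matrix of the party who did not move. Define
$$\Psi=\mathbb E(\operatorname{tr}Z_\alpha Z_\beta)^2\ \ge\ (\operatorname{tr}A_\alpha A_\beta)^2.$$
In a round of Alice, the average of $\Psi$ over the children is at most
$$\mathbb E\operatorname{tr}\big(\alpha\widehat{Z_\beta}^2\big)\le\Psi+2\,\mathbb E\operatorname{tr}(A_\alpha Z_\beta^2)\le\Psi+2L\operatorname{tr}(A_\alpha A_\beta).$$
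Here we used the lower bound of Lemma 6 at the children and its upper bound at the parent. Thus each round increases the mean of $\Psi$ by at most $2Lpq/d$.

It remains to bound $\Psi$ at the root. Over an orthonormal Hermitian basis, the Casimir operator on $V_\lambda$ is
$$\sum_Y\widehat Y^2=\sum_i\lambda_i(\lambda_i+d+1-2i)\le p(d+L).$$
Unitary invariance and $\|Z_\beta\|_2^2\le Lq$ then give
$$\Psi\le\Big(\frac{pq}d\Big)^2+\frac{p(d+L)}{d^2-1}\,Lq.$$
So the variance of $\operatorname{tr}(A_\alpha A_\beta)$ at the leaves is at most $2(R+1+L/d)Lpq/d$. ∎

*Proof of the lower bound in Theorem 2.* Here $u_j=u=N/r$ for all $j$. By Lemma 3, assume $u,\kappa>\epsilon_0$. We show that the bias is small when $R\kappa\eta$ is small.

Index the terms of (2) by $m=r-j+1$. By Lemma 2, those with $m<u$ contribute at most $u^3/d=\kappa\eta^2$. In the other terms, replace $\Xi_u$ by $T\xi_u^{\otimes2}$. By Lemma 2, the total error is at most $Cru^4/d^2=C(\kappa\eta)^2/u$.

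Multiplication by $\widehat Y$ obeys the Leibniz rule for $\star$. Writing $\omega=\xi_u^{\star m}$, we therefore have
$$(T\xi_u^{\otimes2})\star\big(\xi_u^{\star(m-1)}\big)^{\otimes2}=m^{-2}\,T\omega^{\otimes2}.$$
Conditioned on its diagram, $\omega$ is maximally mixed. Its mean sample size is $n=um$, and $u\le\sqrt n\le d/100$ by (3). Lemma 1 gives $\mathbb E\lambda_1^2\le Cn$.

Lemma 7 and Cauchy–Schwarz now give $\mathrm{bias}_R(T\omega^{\otimes2})\le C\sqrt{R/d}\;n^{5/4}$. The remaining terms of (2) thus add up to at most
$$C\sqrt{R/d}\;u^{5/4}\sum_{m\le r}m^{-3/4}\le C\sqrt{R\kappa\eta}.$$
A successful protocol must therefore have $RN^{5/2}/(dr^2)=\Omega(1)$. ∎

## 5 Protocols for mixed DIPE

### 5.1 A protocol for the bulk

We use the following consequence of [7, Theorems 1.3 and 1.4], together with the standard bound $2\sqrt N$ on the expected number of rows.

**Lemma 8 (Pelecanos, Spilecki and Wright).** *There is a measurement on $\rho^{\otimes N}$ that outputs a Hermitian $\hat\rho$ of trace $1$ such that $\mathbb E\hat\rho=\rho$ and, for every Hermitian $B$,*
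$$\operatorname{Var}\operatorname{tr}(B\hat\rho)\le\frac2N\operatorname{tr}(\rho B^2)+\frac2{N^{3/2}}\operatorname{tr}B^2.$$

Summing over matrix entries gives
$$\mathbb E(\hat\rho-\rho)^2\le\frac{d\rho+I}N+\frac{2d}{N^{3/2}}I.\tag{9}$$

> **Algorithm 1.**
> 1. Alice obtains $\hat\rho$ from her $N$ copies and sends it to Bob.
> 2. Bob measures the observable $\hat\rho-I/d$ on each of his $N$ copies.
> 3. He answers "same" if the average outcome $z$ exceeds $\Delta/2$.

**Lemma 9.** *Algorithm 1 solves Problem 1 with $N=O(N_{\rm bulk})$.*

*Proof.* The squared overlaps of distinct pairs of Haar vectors are pairwise uncorrelated, with mean $1/d$ and variance at most $1/d^2$. For large $d$, Chebyshev's inequality gives the following with probability $0.99$. Both $\|\rho^\circ\|_2^2$ and $\|\sigma^\circ\|_2^2$ lie in $[3\Delta/4,2\Delta]$, and in the independent case $|\operatorname{tr}\rho^\circ\sigma^\circ|\le\Delta/4$.

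Fix such states. Then $\mathbb Ez=\operatorname{tr}(\rho^\circ\sigma^\circ)$. By Lemma 8 and (9),
$$\operatorname{Var}z\le\operatorname{Var}\operatorname{tr}(\sigma^\circ\hat\rho)+\frac1N\mathbb E\operatorname{tr}\big(\sigma(\hat\rho^\circ)^2\big)\le C\Big(\frac\Delta N+\frac{1+d\Delta}{N^2}+\frac d{N^{5/2}}\Big).$$
For $N=KN_{\rm bulk}$, this is $O(\Delta^2/K)$. Choose $K$ large and apply Chebyshev's inequality. ∎

This completes the proof of Theorem 2.

### 5.2 A protocol for the heavy vectors

Let $j$ attain the minimum in $N_{\rm spike}$, and let $N=\lceil KN_{\rm spike}\rceil$ for a large constant $K$.

Fix a constant $K'$ much larger than $K$. We always have $N_{\rm spike}\ge1/\Delta+\sqrt{d/\Delta}$. If $w_j\le K'/d$, then also $N_{\rm spike}\ge(d/K')^2$, and so
$$(d/\Delta^2)^{2/5}=(d^2)^{1/5}\Delta^{-4/5}=O(N_{\rm spike}).$$
In that case Algorithm 1 already suffices.

So assume $w_j>K'/d$, which gives $j\le d/K'$. Since $N_{\rm spike}\le w_1^{-2}+\sqrt d/w_1$, both $\sqrt N$ and $Nw_1$ are at most $d/100$ for large $d$.

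> **Algorithm 2.**
> 1. Alice takes the sample $\mathcal P(N\rho)$ and measures its diagram $\lambda$. She sets $\nu=(\lambda_1,\dots,\lambda_j)$.
> 2. She resets the factor $\mathrm{Sp}_\lambda$ to a state in which the first $|\nu|$ registers have diagram $\nu$. She discards the other registers.
> 3. She measures the POVM with outcomes $Z\in\mathbb C^{d\times j}$ whose density, relative to the standard Gaussian measure, is proportional to $(ZZ^\dagger)^{\otimes|\nu|}$. She sends the projector $P$ onto the range of $Z$.
> 4. Bob measures $\{P,I-P\}$ on $N$ copies. He answers "same" if $P$ occurs at least $c_1N^2\Delta_j/(2d)$ times.

Step 3 is a valid measurement. Indeed, $\nu$ has at most $j$ rows, so $\mathbb E(ZZ^\dagger)^{\otimes|\nu|}$ is a positive scalar on the $\nu$ component. The constant $c_1$ is the one in the next lemma.

**Lemma 10.** *There is an absolute $c_1>0$ such that, for all sufficiently large $K$, we have $\operatorname{tr}(P\rho)\ge c_1N\Delta_j/d$ with probability at least $0.9$.*

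*Proof.* Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho$. Since $j\le d/K'$, the standard net bound shows that the Gram matrix of $\psi_1,\dots,\psi_j$ is at least $I/2$ with probability $0.99$. In that case $p_i\ge w_i/2$ for $i\le j$. By Lemma 1, also $\lambda_1\le d$ with probability $0.99$.

*The kept registers lie in heavy eigenspaces.* For the analysis, let $(n_a)$ be the occupation numbers of the kept registers in the eigenbasis of $\rho$. For $t\in\{\sqrt N,2\sqrt N,4\sqrt N,\dots\}$, let $E_t$ be the span of the eigenvectors with $Np_a\le t$.

Consider the diagram of the original sample under the unitary group of $E_t$. By Lemma 1, all its rows have length at most $25t$, except with probability $2e^{-25t}$. Measuring $\lambda$ and resetting $\mathrm{Sp}_\lambda$ do not change the law of this diagram, and discarding registers can only shrink it. By (F2), the resulting diagram is also contained in $\nu$.

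With probability $0.99$ we therefore have, for all these $t$,
$$\sum_{a:\,Np_a>t}n_a\ \ge\ \sum_{i\le j}(\lambda_i-25t)_+.$$
Multiply by $t/2$ and sum over $t$. For each $\lambda_i\ge50\sqrt N$, keep only the term with $\lambda_i/100<t\le\lambda_i/50$. This gives
$$N\sum_ap_an_a\ge\frac1{400}\sum_{i\le j}(\lambda_i-50\sqrt N)_+^2.\tag{10}$$

The occupation numbers of the original sample are $\mathrm{Poi}(Np_i)$. With probability $0.99$, the $i$th is at least $Nw_i/4\ge100\sqrt N$ for every $i\le j$. Here we use $j\le\sqrt N$ and $Nw_j\ge\sqrt{KN}$.

By (F1), $\lambda$ majorizes these occupation numbers. The function $(x-50\sqrt N)_+^2$ is convex and nondecreasing, so (10) gives
$$\sum_ap_an_a\ge cN\Delta_j.$$

*Alice's outcome inherits this weight.* The law of the row norms of $Z$ is unchanged if $(n_a)$ is measured first. Given $(n_a)$, the density of $Z$ is homogeneous of degree $2n_a$ in row $a$. The squared row norms are thus independent $\mathrm{Gamma}(j+n_a)$ variables.

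Each exceeds $c(j+n_a)$ with probability at least $0.995$. Markov's inequality, applied to the weight of the rows where this fails, shows that with probability $0.99$
$$\operatorname{tr}(\rho ZZ^\dagger)\ge\frac c2\sum_ap_an_a.$$

By (F4) and invariance under $U(j)$, for every unit $v\in\mathbb C^j$ the variable $\|Zv\|^2$ is a mixture of $\mathrm{Gam}\mathrm{ma}(d+m)$ laws with $m\le\lambda_1\le d$. A $1/2$-net of size $25^j$ gives $\|Z\|^2\le Cd$ with probability $0.99$. The lemma follows from $P\ge ZZ^\dagger/\|Z\|^2$. ∎

*Proof of the upper bound in Theorem 1.* Suppose $\sigma=\rho$. On the event of Lemma 10, Bob's count is binomial with mean at least $c_1N^2\Delta_j/d\ge c_1K^2$. It exceeds half of its mean with probability $1-O(K^{-2})$.

Suppose instead that $\sigma$ is independent of $\rho$. Then Bob's expected count is $Nj/d$. Since $N\Delta_j\ge jNw_j^2\ge Kj$, Markov's inequality bounds the probability of answering "same" by $2/(c_1K)$.

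For large $K$, Algorithm 2 therefore succeeds with $O(N_{\rm spike})$ copies. Together with Lemma 9, this proves the theorem. ∎
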